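# A Hierarchy Between Integer and Rational Weights for Online Networks with One Analog Neuron

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the power of a binary-state neural network with one extra analog neuron (1ANN) depends on the arithmetic of its weights. For coprime integers $p>q\ge2$ and $\lambda=q/p$, we define a language $L_\lambda$ over $p$ letters which is accepted online by a 1ANN with self-loop weight $\lambda^{1/4}$. We prove that if any 1ANN with real weights accepts $L_\lambda$ online, then its self-loop weight $w$ satisfies $|w|=\lambda^e$ for a positive rational $e$. The same holds offline provided that $|w|<1$. Consequently, over arbitrary finite alphabets, the language classes of online 1ANNs with weights in the subrings of $\mathbb Q$ are ordered exactly as the subrings themselves. This gives a proper hierarchy between integer and rational weights, as asked for by Šíma. In contrast, five analog neurons with dyadic weights accept every $L_\lambda$ online.

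**Keywords:** Neural computing · Analog state · Weight precision · Rational base · Cut language.

## 1 Introduction

Recurrent neural networks with the saturated-linear activation function are traditionally classified by their weights. Integer weights yield finite automata [7], and rational weights yield Turing machines [9]. Above the rationals, the Kolmogorov complexity of real weights defines infinite hierarchies of polynomial-time classes [2, 3].

To explore the range below the rationals, Šíma introduced binary-state networks with $\alpha$ extra analog neurons ($\alpha$ANNs). *Online* 1ANNs, which spend bounded time on each input symbol, have been characterized [11] in terms of cut languages [14]. With rational weights, they accept only context-sensitive languages, some of which are not context-free, while a quasi-periodicity condition on the weights forces regularity. The paper [10] compares one and two analog neurons on deterministic context-free languages, and it closes by asking for a proper natural hierarchy between integer and rational weights. Weight precision is suggested there as a possible measure. The subsequent analog neuron hierarchy [12, 13] varies $\alpha$ rather than the weights and collapses at $\alpha=3$ for offline computations. The problem is posed again in [13]. To our knowledge, it has not even been known whether weights with a finite binary expansion give online 1ANNs the full power of rational weights.

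In this paper, we solve the problem for online 1ANNs over arbitrary finite alphabets. The main result is a lower bound showing that a language can dictate the self-loop weight $w$ of the analog neuron. For $\lambda=q/p$ in lowest terms with $p>q\ge2$, we define a language $L_\lambda$ over $p$ letters such that every online 1ANN for $L_\lambda$ has $|w|$ equal to a positive rational power of $\lambda$. The number of binary neurons, the other real weights, and the constant delay are unrestricted. For offline networks, we obtain the same conclusion under the assumption $|w|<1$.

It follows that each prime admitted to the denominators of the weights adds languages to online 1ANNs, and that all the other primes together cannot replace it. For example, the language of a certain network with $w=2/3$ is accepted online by no 1ANN whose weights are binary floating-point numbers, of whatever length. The limit on the number of analog neurons matters here, since five of them accept every $L_\lambda$ online with dyadic weights.

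The lower bound resembles Cobham's theorem on the base dependence of automata [4], and the logarithmic commensurability of contraction ratios of self-similar sets [5]. Here, however, the contractions overlap heavily, and the network may switch among its affine maps discontinuously. We borrow the idea of the division algorithm for rational bases [1] and a counting argument familiar from piecewise monotone maps [8]. Our treatment of $|w|>1$ is inspired by Ledrappier's invariance principle [6].

We do not rely on the lower bounds of [10, 12, 13]. In particular, the argument in [10] infers $|w|<1$ from the boundedness of the analog state. We cannot use this step, because binary neurons can keep an expanding unit inside $(0,1)$ by subtracting suitable constants.

Section 2 recalls the model. Section 3 introduces $L_\lambda$ and a network accepting it. The lower bound is proven in Section 4, and the hierarchy is derived in Section 5. Section 6 lists open problems.

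## 2 Neural Networks with an Extra Analog Unit

A 1ANN $\mathcal N$ has a finite set $V$ of neurons. Neuron $1$ is *analog*, with a state in $[0,1]$, and the neurons in $V'=V\setminus\{1\}$ are *binary*. A computation starts from a fixed state in $\{0,1\}^V$. At time $t$, neuron $j$ has the excitation
$$\xi_j^{(t)}=w_{j0}+\sum_{i\in V}w_{ji}\,y_i^{(t)},$$
where the weights $w_{ji}$, including the biases $w_{j0}$, are real. All neurons are updated in parallel. A binary neuron $j$ takes the value $1$ iff $\xi_j^{(t)}\ge0$, while $y_1^{(t+1)}=\min(1,\max(0,\xi_1^{(t)}))$. We call $w=w_{11}$ the *self-loop weight*. An $\alpha$ANN is defined in the same way with $\alpha$ analog neurons.

We use the protocol of [10], with one input neuron for each letter of a finite alphabet $\Sigma$ as in [13]. There are two further special neurons $\mathrm{nxt},\mathrm{out}\in V'$. A network state with $y_{\rm nxt}=1$ is a *query state*. One step after a query state, the neuron of the next input letter is set to $1$. In all other cases, input neurons are set to $0$.

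The network *accepts $L$ offline* if it reaches a query state after each word $u$, and this state has $y_{\rm out}=1$ iff $u\in L$. It accepts $L$ *online* if, in addition, the time between consecutive query states is bounded by a constant. Allowing rejection by nontermination would not affect our lower bound, since every word will have an extension in $L_\lambda$.

The state space $\Omega=[0,1]\times\{0,1\}^{V'}$ is a finite union of copies of $[0,1]$. An *interval* of $\Omega$ is an interval in one copy, with the usual order and length. For a query state $x$ and a word $v$, the *run* of $x$ on $v$ is the sequence of states from $x$ to the query state $f_v(x)$ reached after reading $v$. Its number of steps is its *duration*.

## 3 One Analog Neuron Evaluates Words in a Rational Base

Fix coprime integers $p>q\ge2$, and put
$$\lambda=\frac qp,\qquad \Sigma=\{0,\dots,p-1\},\qquad M=\frac{q(p-1)}{p-q}>2 .$$
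A letter $a$ acts on $[0,M]$ by $\varphi_a(s)=\lambda(s+a)$. Applying the letters of $v=a_1\dots a_n$ from left to right gives
$$\varphi_v(s)=\lambda^ns+\langle v\rangle,\qquad\text{where}\quad \langle v\rangle=\sum_{i=1}^n a_i\lambda^{n-i+1}.$$
Our language is
$$L_\lambda=\{v\in\Sigma^*\mid \lfloor\langle v\rangle\rfloor\text{ is odd}\}.$$
It is a Boolean combination of reversed cut languages [14] in base $p/q$.

**Theorem 1.** *The language $L_\lambda$ is accepted online by a 1ANN with self-loop weight $w=\lambda^{1/4}$ and all weights in $\mathbb Z[w]$.*

*Proof.* The ring $\mathbb Z[w]$ contains $q/p$, and hence $1/p$. A cycle of four binary neurons activates nxt at the times $4n$. We maintain $y_1^{(4n)}=s/p^2$, where $s$ is the value of the word read so far. Initially, $y_1=y_{\rm out}=0$.

The input neuron of letter $a$ feeds the analog neuron with weight $aw^2/p^2$. If $a$ is presented at time $4n+1$, then $y_1^{(4n+2)}=w^2(s+a)/p^2$, which is at most $1$ because $M+p\le p^2$. Thus $y_1^{(4n+4)}=\varphi_a(s)/p^2$, as required.

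For $j=1,\dots,\lfloor M\rfloor$, a binary neuron $c_j$ with excitation $w^2y_1-j/p^2$ is active at time $4n+3$ iff $\varphi_a(s)\ge j$. The neuron out has the excitation $\sum_j(-1)^{j+1}y_{c_j}-1$, so at time $4n+4$ it reports the parity of $\lfloor\varphi_a(s)\rfloor$. □

For the lower bound, we need words that carry a given number exactly onto an integer. Let $N_0$ be an integer with $N_0/q^n\in[0,M]$. For $t=1,\dots,n$, let $a_t\in\Sigma$ be the unique letter for which
$$N_t=\frac{N_{t-1}+a_tq^{\,n-t+1}}{p}\tag{1}$$
is an integer. Then $\varphi_{a_1\dots a_t}(N_0/q^n)=N_t/q^{n-t}$, which is an integer for $t=n$. We call $a_1\dots a_n$ the *landing word* of $N_0/q^n$.

**Lemma 1.**

(a) *The numbers $\langle v\rangle$ for $v\in\Sigma^n$ are distinct multiples of $p^{-n}$. If $v$ begins with $1$, the reduced denominator of $\langle v\rangle$ is $p^n$.*

(b) *The intervals $\varphi_v([0,M])$ for $v\in\Sigma^n$ cover $[0,M]$. Hence, for each word $u$, the values $\langle uv\rangle$ with $v\in\Sigma^*$ are dense in $[0,M]$.*

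(c) *If $\lambda^nM<1$ and $0\le s<N_0/q^n<s'\le M$, then the landing word $v$ of $N_0/q^n$ gives $\lfloor\varphi_v(s)\rfloor$ and $\lfloor\varphi_v(s')\rfloor$ different parities.*

*Proof.* (a) The integer $p^n\langle v\rangle=\sum_i a_iq^{n-i+1}p^{i-1}$ is congruent to $a_1q^n$ modulo $p$. It therefore determines $a_1$, and inductively the other letters. For $a_1=1$, it is coprime to $p$.

(b) The intervals $[\lambda a,\lambda(M+a)]$ cover $[0,M]$, since $M\ge1$ and $\lambda(M+p-1)=M$. Iterate this covering.

(c) We have $N_n-1<\varphi_v(s)<N_n<\varphi_v(s')<N_n+1$. □

By (c), two words with different values are distinguished by a suffix. In particular, $L_\lambda$ is not regular.

For a nonempty open interval $J\subseteq[0,M]$, a *random landing word from $J$* of length $n$ is obtained by choosing $N_0$ uniformly among the integers in $q^nJ$. Its short blocks are nearly as unpredictable as independent letters.

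**Lemma 2.** *For each $J$ and all sufficiently large $n$, a random landing word $a_1\dots a_n$ from $J$ satisfies*
$$\Pr[a_{t+1}\dots a_{t+k}=z]\le2(M+1)\,p^{-k}$$
*whenever $z\in\Sigma^k$, $k\le t$, and $p^k\le q^{n-t}$.*

*Proof.* The integer $N_0$ ranges over $H\ge|J|q^n/2$ consecutive values. For any modulus $Q\le H$, each residue class has probability at most $2/Q$.

Suppose that $q^{n-t}\le H$. By (1), $p^tN_t\equiv N_0\pmod{q^{n-t}}$, so each value of $N_t$ has probability at most $2/q^{n-t}$. Again by (1), the block $z$ determines $N_t$ modulo $p^k$. Since $0\le N_t\le Mq^{n-t}$, this leaves at most $(M+1)q^{n-t}/p^k$ values, and the bound follows.

Otherwise, $q^t<2/|J|$. Then $t$ and $k$ are bounded in terms of $J$, and $p^{t+k}\le H$ for large $n$. The prefix $a_1\dots a_{t+k}$ determines $N_0$ modulo $p^{t+k}$, so each prefix has probability at most $2p^{-t-k}$. Sum over the first $t$ letters. □

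## 4 One Analog Neuron Cannot Change the Base

In this section, we show that the self-loop weight in Theorem 1 is forced, up to sign and rational powers. The state of any network for $L_\lambda$ encodes the value of the word read so far, although the encoding might be very irregular. A counting argument first excludes $|w|\ge1$ for online networks. When $|w|<1$, a random word is unlikely to make the network treat nearby states differently. The same is true of a random landing word until its last few letters, when the network must compare the encoded values with an integer. This forces the encoding to be piecewise monotone. Finally, the overlaps between the maps $\varphi_v$ make the encoding affine on an interval, which ties $w$ to $\lambda$.

**Theorem 2.** *Let $\mathcal N$ be a 1ANN with real weights and self-loop weight $w$. Suppose that $\mathcal N$ accepts $L_\lambda$ online, or that it accepts $L_\lambda$ offline and $|w|<1$. Then $|w|=\lambda^e$ for a positive rational number $e$.*

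The proof occupies the rest of this section. Put $\mu=|w|$. We have $\mu>0$, since otherwise $\mathcal N$ would reach only finitely many states.

### 4.1 Cells

By Lemma 1(c), the query state $x$ reached after a word $u$ determines $\langle u\rangle$. We denote this value by $h(x)$, so that
$$h(f_v(x))=\varphi_v(h(x)).\tag{2}$$

Let $C\subset\Omega$ be the finite set of states in which $y_1\in\{0,1\}$, or $\xi_j=0$ for some non-input binary neuron $j$ with $w_{j1}\ne0$. The components of $\Omega\setminus C$ are called *basic intervals*. A run is *clean* if it avoids $C$, and its *itinerary* is then the sequence of basic intervals that it visits.

Any state occurring after the last letter of $u$ has been presented, up to the ensuing query state, determines $\langle u\rangle$. If $u$ begins with $1$, this value determines $|u|$ by Lemma 1(a). Hence, along such words, each state of $C$ occurs for at most one length. For a sufficiently large $n_0$, all runs from the set
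$$X=\{\text{query states reached after the words }1u\text{ with }|u|\ge n_0\}$$
are therefore clean. Moreover, $f_v(X)\subseteq X$ for every $v$, and $h(X)$ is dense in $[0,M]$.

The analog neuron never saturates in a clean run. Thus the query states having a given itinerary on $v$ form an open interval, defined by finitely many strict affine inequalities. If this interval meets $X$, we call it a *$v$-cell*. Distinct $v$-cells are disjoint. On a $v$-cell of duration $T$, the map $f_v$ is affine with slope $w^T$, and the final answer is constant.

**Lemma 3.** *There is an integer $\Delta$ such that every run from $X$ on one letter has duration at most $\Delta$.*

*Proof.* Only the offline case with $\mu<1$ needs an argument. Consider all states that reach a query state cleanly without receiving a further letter, including the query states outside $C$ with duration $0$. Their itineraries divide them into disjoint open intervals, which we call *pieces*. There are finitely many pieces of each duration. At most $2|C|$ pieces have an endpoint in $C$. Let $T_0$ be the largest duration among those.

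Let $I$ be a piece of duration $T>T_0$. Its closure lies in a basic interval $B$. We have $I=B\cap A^{-1}(I')$, where $A$ is the unsaturated affine map of one step from $B$, and $I'$ is a piece of duration $T-1$. As both endpoints of $I$ lie inside $B$, we get $I=A^{-1}(I')$ and $|I|=|I'|/\mu$. By induction, $|I|$ is $\mu^{-(T-T_0)}$ times the length of a piece of duration $T_0$. Since $|I|\le1$, the duration $T$ is bounded. □

In particular, there are finitely many $v$-cells for each $v$, with durations between $|v|$ and $\Delta|v|$. Let $C_\ell$ be the finite set of endpoints of all $v$-cells with $|v|\le\ell$. We call the components of $\Omega\setminus C_\ell$ the *$\ell$-intervals*. Two states of $X$ in the same $\ell$-interval share a $v$-cell whenever $|v|\le\ell$.

Choose $\rho_\ell>0$ so that an interval of length at most $\rho_\ell$ contains at most one point of $C_\ell$. Such an interval meets at most two $\ell$-intervals, and at most two $v$-cells for each $v$ with $|v|\le\ell$.

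**Lemma 4.**

(a) *If $\lambda^\ell M<1$, then $h$ varies by at most $q^{-\ell}$ on the states of $X$ in any one $\ell$-interval.*

(b) *If $v\in\Sigma^k$ and an interval $I$ satisfies $|I|\max(1,\mu)^T\le\rho_\ell$, then $I$ meets at most $2^{\lceil k/\ell\rceil}$ of the $v$-cells of duration at most $T$.*

*Proof.* (a) By Lemma 1(c), values more than $q^{-\ell}$ apart lead to different answers on some word of length $\ell$.

(b) Cut $v$ into $\lceil k/\ell\rceil$ blocks of at most $\ell$ letters. At the start of a block, the points of $I$ with a common itinerary so far, of duration at most $T$, have been mapped onto an interval of length at most $\rho_\ell$. This interval meets at most two cells of the block. □

### 4.2 The Self-Loop Is Contractive

**Lemma 5.** *We have $\mu<1$.*

*Proof.* Suppose that $\mu=1$, and fix $x\in X$. For $v\in\Sigma^n$, the analog part of $f_v(x)$ is, up to sign, that of $x$ plus a sum of at most $\Delta n$ terms from a fixed finite set. This allows only polynomially many states, whereas (2) and Lemma 1(a) require $p^n$.

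Suppose now that $\mu>1$. For $Z\subseteq\Omega$, let $P(Z,m)$ be the least number of intervals of length at most $\mu^{-m}$ that cover $Z$. Write $P(m)=P(X,m)$, and let
$$\chi=\limsup_{m\to\infty}\frac{\log_2P(m)}m,$$
which is finite. Fix $\varepsilon>0$ with $2^{(2\Delta+1)\varepsilon}<1/\lambda$, and an integer $\ell\ge1/\varepsilon$.

Let $v\in\Sigma^k$. The set $X$ is covered by $\lceil1/\rho_\ell\rceil P(T)$ intervals of length at most $\rho_\ell\mu^{-T}$. By Lemma 4(b), there are at most $K2^{(\chi+\varepsilon)T+\varepsilon k}$ $v$-cells of duration $T$, where $K$ does not depend on $v$, $k$, or $T$. On each of them, $f_v$ multiplies distances by $\mu^T$. Pulling back a cover of $f_v(X)$, we obtain for $m\ge\Delta k$,
$$P(m)\le K\sum_{T=k}^{\Delta k}2^{(\chi+\varepsilon)T+\varepsilon k}\,P(f_v(X),m-T).\tag{3}$$

Take a maximal set $W\subseteq\Sigma^k$ for which the closed intervals $\varphi_v([0,M])$, $v\in W$, are disjoint. Lemma 1(b) gives $|W|\ge\lambda^{-k}/3$. By (2) and Lemma 4(a), for large $\ell'$ each $\ell'$-interval meets at most one of the sets $f_v(X)$, $v\in W$. A sufficiently short interval thus meets at most two of them. Hence, for all large $m$,
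$$\sum_{v\in W}P(f_v(X),m-T)\le2P(m-T)\qquad(k\le T\le\Delta k).\tag{4}$$

The sequence $P(m)2^{-(\chi-\varepsilon)m}$ is unbounded, so it exceeds all its earlier terms for infinitely many $m$. For these $m$, we have $P(m-T)\le2^{-(\chi-\varepsilon)T}P(m)$. Choose such an $m$ large enough for (4), sum (3) over $v\in W$, and divide by $P(m)$. This gives
$$\lambda^{-k}/3\le2K\Delta k\,2^{(2\Delta+1)\varepsilon k},$$
which is false for large $k$. □

### 4.3 The Encoding Is Piecewise Monotone

We say that a word $v$ *reaches* an interval $I$ if $f_v(X)\cap I\ne\emptyset$. Every suffix of $v$ then reaches $I$ as well.

**Lemma 6.** *There is an integer $r\ge1$ such that, for every $k$, an interval of length at most $\rho_r\mu^{\Delta k}$ is reached by at most a fraction $2^{-\lfloor k/r\rfloor}$ of the words in $\Sigma^k$.*

*Proof.* Let $F(r)$ be the largest number of $v$-cells for $v\in\Sigma^r$. Since $\mu<1$, Lemma 4(b) gives $F(r)=O(2^{r/\ell})$ for every fixed $\ell$. Thus $F$ grows subexponentially.

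Let $\lambda^rM<1$ and $|I|\le\rho_r$. By Lemma 4(a), the set $h(X\cap I)$ lies in two intervals of length $q^{-r}$. If $v\in\Sigma^r$ reaches $I$, then by (2) the value $\langle v\rangle$ lies in one of two fixed intervals of length $q^{-r}+M\lambda^r$. By Lemma 1(a), the fraction of such words is at most
$$\theta(r)=2(q^{-r}+M\lambda^r+p^{-r}).$$
Fix $r$ so large that also $F(r)\theta(r)\le1/2$.

We prove the assertion for $k=rj$ by induction on $j$, the case $j=0$ being trivial. If $uv$ reaches $I$ and $|v|=r$, then $v$ reaches $I$, and $u$ reaches the preimage of $I$ in one of the $v$-cells. There are at most $F(r)$ such preimages, each an interval of length at most $|I|\mu^{-\Delta r}$. The induction hypothesis applies to them, and the bound gains the factor $F(r)\theta(r)\le1/2$. For general $k$, pass to the suffix of length $r\lfloor k/r\rfloor$. □

A word $v$ *keeps* a set $Y\subseteq X$ *together* if $Y$ lies in a single $v$-cell. In this case, $f_v(Y)$ lies in an interval of length at most $\mu^{|v|}$.

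**Lemma 7.** *There is an $\ell$ such that the following holds whenever $Y$ is a nonempty intersection of $X$ with an $\ell$-interval.*

(a) *For all large $n$, at least half of the words in $\Sigma^n$ keep $Y$ together and map it into a single $\ell$-interval.*

(b) *For each $J$ and all large $n$, there is a landing word from $J$ of length $n$ whose first $n-\ell$ letters keep $Y$ together.*

*Proof.* Put
$$\gamma=\min\Big(\frac1{2\Delta},\frac{\log q}{\log p}\Big),\qquad \psi(j)=2(M+1)\,|C_1|\,2^{-\lfloor\gamma j/r\rfloor}.$$
Choose $\ell\ge1$ so that $\sum_{j\ge\ell}\psi(j)<1/4$ and $2\mu^{\ell/2}\le\rho_r$. Lemma 6 then applies to intervals of length $2\mu^t$ and words of length $k$ whenever $t\ge\ell$ and $k\le\gamma t$.

Say that a word *fails at $t$* if its first $t$ letters keep $Y$ together but its first $t+1$ letters do not. Then $t\ge\ell$, and the interval spanned by the image of $Y$ after $t$ letters contains a point of $C_1$. Every block of letters ending at position $t$ therefore reaches the closed $\mu^t$-neighborhood of this point.

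(a) Using blocks of length $\lfloor\gamma t\rfloor$, we see that a uniformly random word fails at $t$ with probability at most $\psi(t)$. Hence it keeps $Y$ together with probability greater than $3/4$. If it does so but the image meets two $\ell$-intervals, then it reaches the $\mu^n$-neighborhood of a point of $C_\ell$. By Lemma 6, the probability of this event tends to zero.

(b) For $\ell\le t<n-\ell$, use the block of length $k=\lfloor\gamma\min(t,n-t)\rfloor$ ending at position $t$. Since $k\le t-k$ and $p^k\le q^{n-t}$, Lemma 2 applies to it. Together with Lemma 6, this shows that a random landing word fails at $t$ with probability at most $\psi(\min(t,n-t))$. These bounds sum to less than $1/2$. □

We fix this $\ell$ from now on.

**Lemma 8.** *The function $h$ is monotone on the intersection $Y$ of $X$ with any $\ell$-interval.*

*Proof.* Otherwise, there are states $x_1<x_2<x_3$ in $Y$ such that $h(x_2)$ is strictly larger, or strictly smaller, than both $h(x_1)$ and $h(x_3)$. Let $J$ be the open interval between $h(x_2)$ and the nearer of these two values. Take a large $n$ with $\lambda^nM<1$ and $\mu^{n-\ell}\le\rho_\ell$. Lemma 7(b) provides a landing word $uv$ from $J$ such that $|u|=n-\ell$, $|v|=\ell$, and $u$ keeps $Y$ together.

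The three states $f_u(x_i)$ lie in an interval of length at most $\rho_\ell$, with $f_u(x_2)$ in the middle. Thus $f_u(x_2)$ shares an $\ell$-interval with one of the other two, and gives the same answer on $v$. By Lemma 1(c), however, the answer from $x_2$ on $uv$ differs from both other answers. □

### 4.4 The Encoding Is Affine on an Interval

Let $G$ be the number of $\ell$-intervals. A finite union of nowhere dense sets is nowhere dense, while $h(X)$ is dense in $[0,M]$. Hence there is an $\ell$-interval whose intersection $Y$ with $X$ has $h(Y)$ dense in some open interval $J_0\subseteq[0,M]$.

For $x\in Y$, let $y(x)$ be the analog part of $x$ if $h$ is nondecreasing on $Y$, and its negative otherwise. Define
$$g(s)=\sup\{y(x)\mid x\in Y,\ h(x)<s\}\qquad(s\in J_0).$$
By monotonicity, for $x\in Y$ and $s,s'\in J_0$,
$$s<h(x)<s'\quad\text{implies}\quad g(s)\le y(x)\le g(s').\tag{5}$$
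Any interval $(s,s')\subseteq J_0$ contains two different values of $h$ on $Y$, so $g$ is strictly increasing. We call two positive numbers *equivalent* if their ratio is an integer power of $\mu$.

**Lemma 9.** *Fix $\delta>0$. Consider all pairs $s<s'$ of continuity points of $g$ such that $s'-s=\delta\lambda^j$ for some integer $j\ge0$. Their increments $g(s')-g(s)$ belong to at most $8MG$ equivalence classes.*

*Proof.* Suppose that we have a finite list of more than $8MG$ such pairs, with $s_i'-s_i=\delta\lambda^{j_i}$, whose increments $D_i$ are pairwise inequivalent. Choose $0<\varepsilon<\min_iD_i/2$ so small that, for $i\ne k$, the interval
$$\left[\frac{D_i-2\varepsilon}{D_k+2\varepsilon},\ \frac{D_i+2\varepsilon}{D_k-2\varepsilon}\right]\tag{6}$$
contains no integer power of $\mu$. Choose $0<\eta<\delta/4$ so small that the closed $2\eta$-neighborhoods of all $s_i,s_i'$ lie in $J_0$, and $g$ varies by at most $\varepsilon$ on each of them. Put $\eta_i=\eta\lambda^{j_i}$.

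For each $i$, select two pairs of states in $Y$:

- an *inner pair*, with $h$-values in $(s_i+\eta_i,s_i+2\eta_i)$ and $(s_i'-2\eta_i,s_i'-\eta_i)$;
- an *outer pair*, with $h$-values in $(s_i-\eta_i,s_i)$ and $(s_i',s_i'+\eta_i)$.

By (5), the distance between the states of either pair differs from $D_i$ by at most $2\varepsilon$.

Let $n$ be large, and divide $[0,M]$ into at most $2M/(\eta\lambda^n)$ bins of length at most $\eta\lambda^n$. Call a word of length $n-j_i$ *good for $i$* if it has the properties in Lemma 7(a). There are at least $p^{n-j_i}/2$ such words $v$, and the points $\varphi_v(s_i)$ are at least $p^{-(n-j_i)}$ apart. Since $\lambda^np^n=q^n\to\infty$, a bin contains at most $2\eta\lambda^np^{n-j_i}$ of these points. For each $i$, they therefore occupy at least $1/(4\eta\lambda^n)$ bins.

There are at most $2MG/(\eta\lambda^n)$ combinations of a bin and an $\ell$-interval. By the pigeonhole principle, there are indices $i\ne k$ and words $u,v$, good for $i$ and $k$ respectively, such that $f_u(Y)$ and $f_v(Y)$ lie in the same $\ell$-interval and
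$$|\varphi_u(s_i)-\varphi_v(s_k)|\le\eta\lambda^n.$$
Both $\varphi_u([s_i,s_i'])$ and $\varphi_v([s_k,s_k'])$ have length $\delta\lambda^n$, and the margins $\eta_i,\eta_k$ are both scaled to $\eta\lambda^n$. Thus the $h$-values of the inner pair of $i$ after reading $u$ lie strictly between those of the outer pair of $k$ after reading $v$. By Lemma 8, the states are nested in the same way. If $T$ and $T'$ are the durations of the runs from $Y$ on $u$ and $v$, then
$$\mu^T(D_i-2\varepsilon)\le\mu^{T'}(D_k+2\varepsilon).$$
Symmetrically, $\mu^{T'}(D_k-2\varepsilon)\le\mu^T(D_i+2\varepsilon)$. Hence $\mu^{T'-T}$ lies in (6), which is a contradiction. □

*Proof of Theorem 2.* We first find an interval on which $g$ is continuous. Take a nondegenerate compact interval $J_1\subset J_0$. As $g$ has countably many jumps, we can choose $\delta>0$ with $J_1+\delta\subset J_0$ which is not the distance between two jumps. The function $D_\delta(s)=g(s+\delta)-g(s)$ is bounded on $J_1$. It is also bounded away from zero, because $g$ is strictly increasing and each $[s,s+\delta]$ contains one of finitely many fixed nondegenerate intervals.

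By Lemma 9, $D_\delta$ takes only finitely many values on $J_1$ outside a countable set. Its one-sided limits at interior points are among these values. Every jump of $g$ inside $J_1$ produces a jump of $D_\delta$ of the same size, so the sizes of these jumps are bounded away from zero. Hence there are finitely many of them, and $g$ is continuous on some open interval $J_2\subset J_1$.

For every $0<\delta<|J_2|$, the function $D_\delta$ is continuous on $J_2\cap(J_2-\delta)$. By Lemma 9, it takes countably many values there, so it is constant. It follows that $g$ preserves midpoints on $J_2$, and thus it is affine there, with some slope $\kappa>0$.

Finally, Lemma 9 shows that the increments $\kappa\delta\lambda^j$, $j\ge0$, fall into finitely many equivalence classes. Two of them are equivalent, which gives $\lambda^k=\mu^m$ for integers $k\ge1$ and $m$. As $\lambda,\mu\in(0,1)$, we have $m\ge1$ and $|w|=\lambda^{k/m}$. □

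## 5 Every Prime Denominator Adds Power

For a ring $R$ with $\mathbb Z\subseteq R\subseteq\mathbb Q$, let $\mathcal C(R)$ be the class of languages, over all finite alphabets, accepted online by 1ANNs with weights in $R$. For an integer $d$, let $\mathcal C_d$ be the class accepted online by 1ANNs with rational weights whose self-loop weight has denominator at most $d$.

**Theorem 3.**

(a) *For subrings $R,R'$ of $\mathbb Q$, we have $\mathcal C(R)\subseteq\mathcal C(R')$ if and only if $R\subseteq R'$.*

(b) *We have $\mathcal C_d\subsetneq\mathcal C_{d+1}$ for every $d\ge2$.*

*Both statements also hold for the corresponding classes of offline 1ANNs with $|w|\le1$.*

*Proof.* (a) One implication is trivial. By Bézout's identity, a subring of $\mathbb Q$ contains a reduced fraction iff it contains $1/\pi$ for each prime $\pi$ dividing its denominator. Hence, if $R\not\subseteq R'$, there is a prime $\pi$ with $1/\pi\in R\setminus R'$. Put
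$$\lambda=\Big(\frac{\pi+1}{\pi^2}\Big)^4.$$
Theorem 1 gives $L_\lambda\in\mathcal C(R)$. By Theorem 2, a rational self-loop weight of an online 1ANN for $L_\lambda$ has a denominator divisible by $\pi$. It cannot belong to $R'$, so $L_\lambda\notin\mathcal C(R')$.

(b) Put $\lambda=(d/(d+1))^4$, so that $L_\lambda\in\mathcal C_{d+1}$. Two consecutive positive integers are never both $k$th powers for $k\ge2$. Hence the exponents in the prime factorization of $d/(d+1)$ have greatest common divisor $1$, and a rational power of this fraction is rational only if the exponent is an integer. By Theorem 2, any rational self-loop weight for $L_\lambda$ has a denominator divisible by $d+1$.

The networks from Theorem 1 have $0<w<1$, and Theorem 2 covers offline networks with $|w|<1$. If $|w|=1$ and all weights are rational, the analog state is always a multiple of one fixed fraction. The network then has finitely many states and cannot accept $L_\lambda$. This proves the last assertion. □

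The classes $\mathcal C(R)$ are thus ordered like the sets of primes. For example,
$$\mathrm{REG}=\mathcal C(\mathbb Z)\subsetneq\mathcal C(\mathbb Z[\tfrac12])\subsetneq\mathcal C(\mathbb Z[\tfrac16])\subsetneq\mathcal C(\mathbb Z[\tfrac1{30}])\subsetneq\dots\subsetneq\mathcal C(\mathbb Q)\subseteq\mathrm{CSL},$$
where REG and CSL denote the regular and context-sensitive languages, and the last inclusion is from [11]. The classes $\mathcal C(\mathbb Z[\frac12])$ and $\mathcal C(\mathbb Z[\frac13])$ are incomparable.

On the other hand, a few more analog neurons can store a numerator and a denominator separately, which removes the obstruction.

**Theorem 4.** *For every prime $\pi$, each $L_\lambda$ is accepted online by a 5ANN with weights in $\mathbb Z[1/\pi]$.*

*Proof.* Let $\varepsilon$ be a power of $1/\pi$ with $\varepsilon(M+p)\le1$. Two analog neurons $S,U$ with unit self-loops represent the current value as $s=y_S/y_U$. They are initialized to $y_S=0$ and $y_U=\varepsilon$ by a binary neuron that fires once.

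Three further analog neurons serve as gates. Each copies its source when enabled, and is otherwise held at zero through a weight $-1$ from a binary neuron. The first gate copies $U$ and feeds $S$ with weight $1$. The second copies $S$ and feeds $S$ with weight $q\varepsilon-1$. The third copies $U$ and feeds $U$ with weight $p\varepsilon-1$.

On letter $a$, a finite control made of binary neurons [7] enables the first gate for $a$ steps. After these additions are complete, it enables the other two gates for one step. The result is
$$(y_S,y_U)\mapsto\big(q\varepsilon(y_S+a\,y_U),\ p\varepsilon\,y_U\big),$$
so $s$ is replaced by $\varphi_a(s)$. All values remain in $[0,1]$, since $0<y_U\le\varepsilon$. Binary neurons with excitations $y_S-j\,y_U$, for $j=1,\dots,\lfloor M\rfloor$, then provide the answer as in Theorem 1. Each letter takes a bounded number of steps. □

## 6 Conclusion

We have shown that the language $L_\lambda$ determines the self-loop weight of every online 1ANN accepting it, up to sign and positive rational powers. This yields proper hierarchies of online 1ANNs between integer and rational weights, indexed by the primes in the denominators or by the precision of the self-loop weight. The same hierarchies hold for offline networks with $|w|\le1$.

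Several questions remain open. Our alphabets grow with the denominator of $\lambda$, because landing words use all residues modulo $p$, and we do not know whether the hierarchies are proper over the binary alphabet. We have not treated offline networks with rational weights and $|w|>1$. The least number of analog neurons that accept every $L_\lambda$ online with dyadic weights lies between two and five. Finally, a full analogue of Cobham's theorem would state that any language accepted online by two rational 1ANNs with multiplicatively independent self-loop weights is regular.
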